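# Inverting the contour method at a rate independent of dimension and anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contour method estimates the anisotropy of a stationary Gaussian field on $\mathbb R^d$ from the covariance matrix of the unit normals to one level set. Its last step inverts a nonlinear map between eigenvalues. Azaïs, Dalmao and De Castro do this by gradient descent. Their bound on the number of steps needed for accuracy $\varepsilon$ is at least of order $r^{d+3}\log(1/\varepsilon)$, where $r$ is the ratio of the extreme anisotropy parameters.

We remove the dependence on both $d$ and $r$, and we replace linear by quadratic convergence. In logarithmic coordinates, Newton's method converges from every starting point without damping. From an explicit starting point its error after $n$ steps is at most $8^{1-2^n}$. Four steps therefore give every anisotropy parameter with relative error below $2\cdot10^{-14}$, for every field in every dimension. A first-order variant needs $O(d\log^3(1/\varepsilon))$ operations, numerical integration included.

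These results rest on the exact conditioning of the problem. The eigenvalue map multiplies distances in Hilbert's projective metric by a factor between $3/4$ and $1$, and both constants are optimal in every dimension.

**Keywords** Gaussian random field; Anisotropy; Contour method; Palm distribution; Minkowski tensor; Hilbert's projective metric; Newton's method.

## 1 Introduction

### 1.1 Recovering the anisotropy parameters from the normals

A thresholded image of a random field hides the mean, the variance and the threshold, but it shows the orientation of the level set. Cabaña [5] and Wschebor [15] used this orientation to study anisotropy in the plane, and Berzin [2] developed the asymptotic theory. Biermé and Desolneux [3] follow another route, based on Lipschitz–Killing curvatures, in dimensions two and three.

Azaïs, Dalmao and De Castro [1] extended Cabaña's contour method to every dimension. They show that the covariance matrix of the normal at a typical point of the level set has the same eigenvectors as the covariance matrix of the gradient. Its eigenvalues are a nonlinear function $\mathcal Z$ of the anisotropy parameters. Their inversion theorem [1, Theorem 4] recovers the parameters by gradient descent on a convex program.

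The guaranteed rate deteriorates polynomially with the anisotropy and exponentially with the dimension. In dimension three, with a ratio of ten between the extreme parameters, the condition number in that theorem exceeds $10^6$. This raises the question: *Does the inversion become harder when the dimension or the anisotropy grows?*

We show that it does not. Our contributions are the following.

- *Exact conditioning:* $\mathcal Z$ is bi-Lipschitz in Hilbert's projective metric, with optimal constants $3/4$ and $1$, see Theorem 2.
- *Inversion at a universal rate:* a multiplicative iteration contracts by the optimal factor $1/4$, and Newton's method converges globally. From a closed-form starting point, $\log_2\log(1/\varepsilon)+O(1)$ Newton steps suffice, with an absolute constant, see Theorem 5.
- *Total cost linear in the dimension:* $O(d\log^3(1/\varepsilon))$ operations suffice whatever the anisotropy, see Theorem 6.
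- *A lower bound for the convex program:* its condition number is at least $r^4/(3+2\log r)$. A finer analysis of the descent in [1] therefore could not give a uniform rate, see Proposition 7.

### 1.2 Outline

Section 1.3 fixes the notation. Section 2 recalls the known results on $\mathcal Z$ and the techniques we borrow. Section 3.1 expresses $\mathcal Z$ through one-dimensional integrals, and Section 3.2 determines its conditioning. Section 3.3 contains the inversion theorem, Section 3.4 the operation count, and Section 3.5 the comparison with gradient descent. Section 4 discusses the consequences for estimation. Two calculations are deferred to Appendices A and B.

### 1.3 Notations, assumption and framework

Let $d\ge2$. As in [1], $X$ is a stationary Gaussian field on $\mathbb R^d$ with $\mathcal C^2$ paths and positive variance, and
$$\Lambda=\operatorname{Var}(X'(0))=\mathbf P^\top\operatorname{Diag}(\kappa_1^2,\dots,\kappa_d^2)\,\mathbf P$$
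is nonsingular, with $\mathbf P$ orthogonal. The scale of $\Lambda$ cannot be identified from a level set, so we impose $\sum_i\kappa_i^2=1$. The $\kappa_i>0$ are the *anisotropy parameters*. We write
$$\lambda_i=\kappa_i^2,\qquad r=\frac{\max_i\kappa_i}{\min_i\kappa_i},\qquad \Delta=\Big\{\lambda\in(0,\infty)^d:\sum_i\lambda_i=1\Big\}.$$

**The eigenvalue map.** By [1, Theorems 2 and 3], the Palm law of the gradient along a level set is the law of $X'(0)$ weighted by $\|X'(0)\|$. Under this law the unit normal $N$ has covariance matrix $\Sigma=\mathbf P^\top\operatorname{Diag}(\mathcal Z(\lambda))\mathbf P$, where
$$\mathcal Z_i(\lambda)=\frac{\mathbb E[\lambda_ig_i^2S^{-1/2}]}{\mathbb E[S^{1/2}]},\qquad S=\sum_{j=1}^d\lambda_jg_j^2,\tag{1}$$
and the $g_j$ are independent standard normal variables. Formula (1) defines a scale-invariant map from $(0,\infty)^d$ to $\Delta$. This formula is all that we use about the field.

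The matrix $\Sigma$ is estimated from the observed part $\mathcal L$ of the level set by
$$\widehat\Sigma=\frac1{\mathcal H^{d-1}(\mathcal L)}\int_{\mathcal L}NN^\top\,d\mathcal H^{d-1}.$$
It remains to solve $\mathcal Z(\lambda)=z$, where $z$ lists the eigenvalues of $\widehat\Sigma$.

**Hilbert's metric.** Products, quotients, logarithms and exponentials of vectors are taken coordinatewise. For a positive vector $v$, put $[v]=v/\sum_jv_j$. Define
$$\operatorname{osc}(v)=\max_iv_i-\min_iv_i,\qquad d_H(\lambda,\lambda')=\operatorname{osc}(\log\lambda-\log\lambda').$$
The space $(\Delta,d_H)$ is complete, being isometric to $\mathbb R^d$ modulo constant vectors with the norm $\operatorname{osc}$. For $\lambda,\lambda'\in\Delta$, the interval spanned by the numbers $\log(\lambda_i/\lambda_i')$ contains $0$. Hence
$$\max_i|\log(\kappa_i/\kappa_i')|\le\tfrac12\,d_H(\lambda,\lambda').\tag{2}$$
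So $d_H$ controls the *relative* error of every parameter, however small that parameter is.

**Two elementary facts.** We write $m(f)=\int f\,dm$. If $m,m'$ are probability measures on $(0,\infty)$ and $dm'/dm$ is nondecreasing, then Chebyshev's association inequality gives
$$m(f)\le m'(f)\quad\text{for every nondecreasing }f\ge0.\tag{3}$$
If $c,v\in\mathbb R^d$ and $\sum_jc_j=0$, then
$$\Big|\sum_jc_jv_j\Big|\le\operatorname{osc}(v)\sum_jc_j^+=\operatorname{osc}(v)\sum_jc_j^-.\tag{4}$$

## 2 Existing methods

### 2.1 The convex program

Let $\eta$ be the uniform probability measure on $\mathbb S^{d-1}$. In [1] one minimizes, over $x\in(0,\infty)^d$,
$$\langle\mathcal Z(\lambda),x\rangle-\Xi(x),\qquad\Xi(x)=-\frac2{d-1}\int_{\mathbb S^{d-1}}\Big(\sum_ix_i\zeta_i^2\Big)^{-\frac{d-1}2}d\eta(\zeta).\tag{5}$$
The unique minimizer is proportional to $1/\lambda$. When it lies in a box $(a,b)^d$, [1, Theorem 4] states that gradient descent with a constant step converges with ratio $(Q-1)/(Q+1)$, where
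$$Q=\frac{3(d+1)}{d+2}\Big(\frac ba\Big)^{\frac{d+3}2}.$$
Any such box has $b/a>r^2$, so $Q>r^{d+3}$. For the box recommended in [1], $Q$ is of order $r^{2(d+3)}$.

### 2.2 Minkowski tensors

The Palm density of the normal is proportional to $(\zeta^\top\Lambda^{-1}\zeta)^{-(d+1)/2}$. Hence $\Sigma$ is the normalized rank-two surface tensor of the ellipsoid $\{y:y^\top\Lambda y\le1\}$.

Klatt, Hörmann and Mecke [13] computed the Minkowski tensors of Gaussian level sets and inverted the rank-two tensor numerically. Dare [8, Theorem 2.2] recently proved that each translation-invariant rank-two Minkowski tensor of positive homogeneity is a homeomorphism from centered ellipsoids onto an explicit cone. The surface case is credited there to earlier work. Thus the bijectivity of $\mathcal Z$ is known. These results give neither a modulus of continuity nor a rate of convergence.

### 2.3 Spatial signs and projective contractions

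Without the Palm weight, the covariance matrix of a normalized Gaussian vector is the spatial sign covariance matrix. Dürre, Tyler and Vogel [11] represent its eigenvalues by one-dimensional integrals, show that they are closer together than the $\lambda_i$, and mention a Newton-type inversion. Dürre, Fried and Vogel [10] propose a multiplicative iteration for that problem, supported by simulations. Our representation (6) and our iteration $T_z$ are the Palm analogues of theirs. The integrals in (6) are Carlson's $R$-functions [6].

The use of Hilbert's metric for such iterations goes back to Birkhoff [4], and Cohen and Peng [7] use a similar contraction to compute Lewis weights. The bound on a positive matrix through the differences of its rows is Dobrushin's [9].

In our setting these standard arguments give a contraction factor $1/2$. Our proof of the global convergence of Newton's method needs a factor below $1/3$. The main new ingredient is Lemma 4, which gives the optimal factor $1/4$. The second is the uniform starting point supplied by Lemma 1.

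## 3 Main results

### 3.1 A representation by one-dimensional integrals

Insert $S^{-1/2}=(2\pi)^{-1/2}\int_0^\infty t^{-1/2}e^{-tS/2}\,dt$ in (1) and integrate over $g$. This gives $\mathcal Z(\lambda)=[\lambda h(\lambda)]$, where
$$h_i(\lambda)=\sqrt{2\pi}\;\mathbb E[g_i^2S^{-1/2}]=\int_0^\infty\frac{t^{-1/2}}{1+\lambda_it}\prod_{j=1}^d(1+\lambda_jt)^{-1/2}\,dt.\tag{6}$$
Since $\lambda_it/(1+\lambda_it)$ increases with $\lambda_i$, the coordinates of $\mathcal Z(\lambda)$ are ordered in the same way as those of $\lambda$.

Let $m_i$ be the probability measure on $(0,\infty)$ whose density is the integrand in (6) divided by $h_i$. Put
$$s=\log\lambda,\qquad b_j(t)=\frac{\lambda_jt}{1+\lambda_jt}.$$
Differentiation under the integral sign gives
$$K_{ij}(\lambda):=-\frac{\partial\log h_i}{\partial s_j}=\Big(\frac12+\delta_{ij}\Big)m_i(b_j)>0.\tag{7}$$
The function $h_i$ is homogeneous of degree $-1/2$. Hence every row of $K$ sums to $1/2$, that is,
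$$2m_i(b_i)+\sum_{j=1}^dm_i(b_j)=1.\tag{8}$$
Modulo constant vectors, the Jacobian matrix of $s\mapsto\log\mathcal Z(e^s)$ is $I-K$.

The next lemma, proved in Appendix A, locates the $h_i$ up to absolute factors.

**Lemma 1.** *Suppose that $\lambda_1=\max_j\lambda_j$, and put $z=\mathcal Z(\lambda)$ and $\ell=1+\frac13\log\frac1{1-z_1}$. There is $h_0>0$ such that*

*(a) $h_0/2\le h_j\le h_0$ for all $j\ge2$;*

*(b) $h_0/h_1\le2+\frac4\pi\log r$;*

*(c) $\ell\le h_0/h_1\le\frac83\ell$.*

### 3.2 The exact conditioning of the eigenvalue map

**Theorem 2 (Sharp two-sided bound).** *For every $d\ge2$, the map $\mathcal Z$ is a diffeomorphism of $\Delta$ onto itself, and*
$$\tfrac34\,d_H(\lambda,\lambda')\le d_H\big(\mathcal Z(\lambda),\mathcal Z(\lambda')\big)\le d_H(\lambda,\lambda')\qquad\text{for all }\lambda,\lambda'\in\Delta.\tag{9}$$
*Neither constant can be improved, in any dimension.*

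The proof compares two rows of $K$. For $i\ne k$, put $F_{ik}=K_{ii}-K_{ki}$.

**Lemma 3.** *Let $i\ne k$ and $\lambda_i\ge\lambda_k$. Then $K_{ij}\le K_{kj}$ for all $j\notin\{i,k\}$, and $0<F_{ki}\le F_{ik}$.*

*Proof.* The density $dm_k/dm_i$ is proportional to
$$w(t)=\frac{1+\lambda_it}{1+\lambda_kt},$$
which is nondecreasing. By (3), $m_i(b_j)\le m_k(b_j)$ for every $j$. This gives the first claim, and also
$$F_{ki}=\tfrac32m_k(b_k)-\tfrac12m_i(b_k)\ge m_k(b_k)>0.$$
The two rows have the same sum, so $F_{ik}-F_{ki}=\sum_{j\ne i,k}(K_{kj}-K_{ij})\ge0$. ∎

**Lemma 4.** *Fix $i\ne k$ and all the coordinates of $\lambda\in(0,\infty)^d$ except $\lambda_k$. Then $F_{ik}$ is a nondecreasing function of $\lambda_k\in(0,\lambda_i]$, and $F_{ik}\le1/4$ on this interval.*

*Proof.* We have $F_{ik}=\frac32m_i(b_i)-\frac12m_k(b_i)$. At $\lambda_k=\lambda_i$, we have $m_k=m_i$ and $b_k=b_i$. There $F_{ik}=m_i(b_i)$, and (8) gives $4m_i(b_i)\le1$. By continuity, it suffices to prove that $\partial F_{ik}/\partial s_k\ge0$ when $\lambda_k<\lambda_i$.

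*Step 1: the derivative.* Up to terms that do not depend on $t$, the derivatives in $s_k$ of the log-densities of $m_i$ and $m_k$ are $-\frac12b_k$ and $-\frac32b_k$. The function $b_i$ does not depend on $s_k$. Therefore
$$\frac{\partial F_{ik}}{\partial s_k}=\frac34\Big(\operatorname{Cov}_{m_k}(b_i,b_k)-\operatorname{Cov}_{m_i}(b_i,b_k)\Big).$$
With $w$ as in the proof of Lemma 3,
$$b_k=\frac{\lambda_k}{\lambda_i-\lambda_k}(w-1),\qquad b_i=\frac{\lambda_i}{\lambda_i-\lambda_k}\Big(1-\frac1w\Big).$$
Put $L=dm_k/dm_i=w/m_i(w)$ and $c=\lambda_i\lambda_k/(\lambda_i-\lambda_k)^2$. For any probability measure $m$, the last display gives
$$\operatorname{Cov}_m(b_i,b_k)=c\,\big(m(L)\,m(L^{-1})-1\big).$$
Now $m_i(L)=m_k(L^{-1})=1$ and $m_k(L)=m_i(L^2)$. Hence
$$\frac{\partial F_{ik}}{\partial s_k}=\frac{3c}4\;m_i\big(L^2-L^{-1}\big).\tag{10}$$

*Step 2: a change of variable.* The variable $\xi=\log L(t)$ increases with $t$. It ranges over a bounded interval $(-A,B)$ with $A,B>0$, and
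$$d\xi=\frac{(\lambda_i-\lambda_k)\,dt}{(1+\lambda_it)(1+\lambda_kt)}.$$
On the other hand, by (6),
$$L^{1/2}\,dm_i\ \propto\ t^{-1/2}\prod_{j\ne i,k}(1+\lambda_jt)^{-1/2}\;\frac{dt}{(1+\lambda_it)(1+\lambda_kt)}.$$
So $L^{1/2}dm_i=p(\xi)\,d\xi$, where $p$ is proportional to $t^{-1/2}\prod_{j\ne i,k}(1+\lambda_jt)^{-1/2}$. In particular, $p$ is decreasing on $(-A,B)$.

Extend $p$ by zero outside this interval, and put $q(\xi)=p(\xi)-p(-\xi)$ for $\xi>0$. Since $p$ is nonincreasing on $(-A,\infty)$ and vanishes to the left of $-A$,
$$q\le0\ \text{ on }(0,A),\qquad q\ge0\ \text{ on }(A,\infty).\tag{11}$$

*Step 3: the sign.* We finish with a single-crossing argument of the kind used by Karlin and Novikoff [12]. Since $L-1=2L^{1/2}\sinh(\xi/2)$,
$$0=m_i(L-1)=2\int_0^\infty\sinh(\xi/2)\,q(\xi)\,d\xi.$$
Moreover,
$$L^2-L^{-1}=2L^{1/2}\sinh(3\xi/2)=2L^{1/2}(1+2\cosh\xi)\sinh(\xi/2).$$
Integrate this identity and subtract $1+2\cosh A$ times the previous one. We obtain
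$$m_i\big(L^2-L^{-1}\big)=4\int_0^\infty(\cosh\xi-\cosh A)\,\sinh(\xi/2)\,q(\xi)\,d\xi.$$
The integrand is nonnegative by (11), and (10) concludes the proof. ∎

*Proof of Theorem 2.* Let $v\in\mathbb R^d$, and let $i\ne k$ be labelled so that $\lambda_i\ge\lambda_k$. The difference between rows $i$ and $k$ of $K$ has sum zero. By Lemma 3, its only positive entry is $F_{ik}$. So (4) and Lemma 4 give
$$\operatorname{osc}(Kv)\le\tfrac14\operatorname{osc}(v).\tag{12}$$

The difference between rows $i$ and $k$ of $I-K$ also has sum zero. Its entries are $1-F_{ik}>0$ at $i$, $F_{ki}-1$ at $k$, and $K_{kj}-K_{ij}\ge0$ elsewhere. The only negative entry has modulus less than $1$. By (4) and (12),
$$\tfrac34\operatorname{osc}(v)\le\operatorname{osc}\big((I-K)v\big)\le\operatorname{osc}(v).\tag{13}$$

Integrating the upper bound of (13) along the segment from $\log\lambda$ to $\log\lambda'$ gives the upper bound in (9). Integrating (12) gives
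$$d_H\big(h(\lambda),h(\lambda')\big)\le\tfrac14\,d_H(\lambda,\lambda').\tag{14}$$
Since $\mathcal Z=[\lambda h]$, the lower bound in (9) follows by the triangle inequality.

For $z\in\Delta$, the map $\lambda\mapsto[z/h(\lambda)]$ is a contraction of $(\Delta,d_H)$ by (14). Its fixed points are exactly the solutions of $\mathcal Z(\lambda)=z$, so $\mathcal Z$ is bijective. It is smooth with invertible derivative by (13), so it is a diffeomorphism.

To see that $3/4$ is optimal, take $\lambda=(1,1,\delta,\dots,\delta)$ and $v=(1,-1,0,\dots,0)$. By (7) and symmetry, $Kv=m_1(b_1)v$. If $d=2$, then $m_1(b_1)=1/4$ by (8). If $d\ge3$, then (8) and dominated convergence give
$$m_1(b_1)=\tfrac14\big(1-(d-2)\,m_1(b_3)\big)\longrightarrow\tfrac14\qquad(\delta\to0).\tag{15}$$
Thus $v$ is an eigenvector of $I-K$ whose eigenvalue tends to $3/4$.

To see that $1$ is optimal, compare $\lambda=(1,\delta,\dots,\delta)$ with $\lambda'=(1,\dots,1)$. Here $d_H(\lambda,\lambda')=\log(1/\delta)$. By Lemma 1(a) and (b),
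$$d_H\big(\mathcal Z(\lambda),\mathcal Z(\lambda')\big)=\log\frac{h_1}{\delta h_d}\ge\log\frac1\delta-\log\Big(2+\frac2\pi\log\frac1\delta\Big).$$
The ratio of the two distances tends to $1$ as $\delta\to0$. ∎

**Remark 1.** Apply (9) to $\lambda$ and to the vector obtained by exchanging $\lambda_i$ and $\lambda_k$. For $\kappa_i\ge\kappa_k$ this gives
$$\Big(\frac{\kappa_i}{\kappa_k}\Big)^{3/2}\le\frac{\mathcal Z_i}{\mathcal Z_k}\le\Big(\frac{\kappa_i}{\kappa_k}\Big)^{2}.$$
The upper bound is the analogue of [11, Proposition 2]. The lower bound shows that the normals retain at least three quarters of every logarithmic spectral gap of $\Lambda$.

### 3.3 Inversion at a universal rate

Let $z\in\Delta$ be arbitrary, so that empirical eigenvalues are covered. Label the coordinates so that $z_1=\max_jz_j$. Define a multiplicative step and a Newton step by
$$T_z(\lambda)=\Big[\lambda\,\frac z{\mathcal Z(\lambda)}\Big]=\Big[\frac z{h(\lambda)}\Big],\qquad N_z(\lambda)=\Big[\lambda\exp\Big((I-K(\lambda))^{-1}\log\frac z{\mathcal Z(\lambda)}\Big)\Big].$$
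The inverse exists because $K$ has positive entries and row sums $1/2$. Define also the starting point
$$\lambda^{(0)}=\big[(\ell z_1,z_2,\dots,z_d)\big],\qquad\ell=1+\frac13\log\frac1{1-z_1}.\tag{16}$$

> **Algorithm 1.** Anisotropy from the normals.
>
> 1. Diagonalize $\widehat\Sigma$. Its eigenvectors estimate the directions of anisotropy. Let $z_1\ge\dots\ge z_d>0$ be its eigenvalues.
> 2. Form $\lambda^{(0)}$ by (16).
> 3. For $k=0,\dots,n-1$, set $\lambda^{(k+1)}=N_z(\lambda^{(k)})$, using (6) and (7).
> 4. Return $\kappa_i^{(n)}=(\lambda_i^{(n)})^{1/2}$ for $i=1,\dots,d$.

**Theorem 5 (Universal inversion).** *Let $d\ge2$, $z\in\Delta$ and $\lambda^*=\mathcal Z^{-1}(z)$.*

*(i) For every $\lambda\in\Delta$,*
$$d_H(T_z(\lambda),\lambda^*)\le\tfrac14\,d_H(\lambda,\lambda^*).$$
*In no dimension does a smaller constant hold for all $z$, even locally near $\lambda^*$.*

*(ii) For every $\lambda\in\Delta$,*
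$$d_H(N_z(\lambda),\lambda^*)\le\min\Big\{\tfrac23\,d_H(\lambda,\lambda^*),\ \tfrac18\,d_H(\lambda,\lambda^*)^2\Big\}.$$

*(iii) The starting point satisfies $d_H(\lambda^{(0)},\lambda^*)\le\log(8/3)<1$.*

*Consequently, the iterates of Algorithm 1 satisfy, for all $n\ge0$,*
$$d_H(\lambda^{(n)},\lambda^*)\le8^{1-2^n},\qquad\max_i\Big|\log\frac{\kappa_i^{(n)}}{\kappa_i^*}\Big|\le4\cdot8^{-2^n}.\tag{17}$$

For $n=4$, the last bound equals $2^{-46}<1.5\cdot10^{-14}$.

*Proof.* (i) The inequality follows from (14), since $T_z(\lambda^*)=\lambda^*$. In logarithmic coordinates the derivative of $T_z$ is $K$. For $z=\mathcal Z(1,1,\delta,\dots,\delta)$, the matrix $K(\lambda^*)$ has the eigenvalue (15), with a nonconstant eigenvector. This proves optimality.

(ii) Put $s=\log\lambda$, $v=\log\lambda^*-s$, $\omega=\operatorname{osc}(v)$ and $K=K(\lambda)$. For $0\le\theta\le1$, let
$$\varphi(\theta)=\log h(e^{s+\theta v})\in\mathbb R^d,\qquad R=\varphi(1)-\varphi(0)-\varphi'(0).$$
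Since $\varphi'(0)=-Kv$, we have, modulo constant vectors,
$$\log\frac z{\mathcal Z(\lambda)}=v+\varphi(1)-\varphi(0)=(I-K)v+R.$$
The matrix $(I-K)^{-1}$ maps constant vectors to constant vectors. Thus $\log N_z(\lambda)-\log\lambda^*=(I-K)^{-1}R$ modulo constants. By (13),
$$d_H(N_z(\lambda),\lambda^*)\le\tfrac43\operatorname{osc}(R).\tag{18}$$

By (12), $\operatorname{osc}(\varphi'(\theta))\le\omega/4$ for all $\theta$. Hence $\operatorname{osc}(R)\le\omega/2$, and (18) gives the first bound.

For the second bound we use the Gaussian form of (6). Put
$$Y(\theta)=\log\sum_je^{s_j+\theta v_j}g_j^2,\qquad\text{so that}\qquad\varphi_i(\theta)=\log\mathbb E\big[g_i^2e^{-Y(\theta)/2}\big]+\tfrac12\log(2\pi).$$
The derivatives $Y'$ and $Y''$ are the mean and the variance of $v_J$, where the index $J$ has probabilities proportional to $e^{s_j+\theta v_j}g_j^2$. A variable confined to an interval of length $\omega$ has variance at most $\omega^2/4$. So $Y'\in[\min v,\max v]$ and $0\le Y''\le\omega^2/4$. These bounds also justify differentiation under the expectation.

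Let $\mathbb E_i$ and $\operatorname{Var}_i$ refer to the law of $g$ weighted by $g_i^2e^{-Y/2}$. Then
$$\varphi_i''=\tfrac14\operatorname{Var}_i(Y')-\tfrac12\mathbb E_i(Y'')\in\Big[-\frac{\omega^2}8,\frac{\omega^2}{16}\Big].$$
Therefore $\operatorname{osc}(\varphi'')\le3\omega^2/16$. Since $R=\int_0^1(1-\theta)\varphi''(\theta)\,d\theta$, we get $\operatorname{osc}(R)\le3\omega^2/32$. Now (18) gives the second bound.

(iii) The map $\mathcal Z$ preserves the order of the coordinates, so $\lambda_1^*=\max_j\lambda_j^*$. The vector $\lambda^{(0)}/\lambda^*$ is proportional to $(\ell h_1,h_2,\dots,h_d)$, evaluated at $\lambda^*$. By Lemma 1(a) and (c), all these coordinates lie in $[\frac38h_0,h_0]$.

Finally, put $\varepsilon_n=d_H(\lambda^{(n)},\lambda^*)$. By (ii) and (iii), $\varepsilon_{n+1}/8\le(\varepsilon_n/8)^2$ and $\varepsilon_0/8\le1/8$. Together with (2), this gives (17). ∎

### 3.4 The total cost

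Theorem 5 assumes that the integrals are evaluated exactly. We now include their computation. Arithmetic operations on real numbers, comparisons, integer parts, square roots, exponentials and logarithms each have unit cost.

**Theorem 6 (Cost of the inversion).** *There is an absolute constant $C$ with the following property. For all $d\ge2$, $z\in\Delta$ and $0<\varepsilon\le1/2$, one can compute $\lambda\in\Delta$ with $d_H(\lambda,\mathcal Z^{-1}(z))\le\varepsilon$ in at most $C\,d\log^3(1/\varepsilon)$ operations.*

*Proof.* Appendix B proves the following. For every $\lambda\in\Delta$ and $0<\delta\le1/2$, one can compute a positive vector $\tilde h$ with $\max_i|\log(\tilde h_i/h_i(\lambda))|\le\delta$ in $O(d\log^2(1/\delta))$ operations. The implied constant is absolute.

Start from (16) and iterate $\lambda\mapsto[z/\tilde h]$. By Theorem 5(i) and (iii), the errors satisfy $\varepsilon_0\le1$ and $\varepsilon_{n+1}\le\varepsilon_n/4+2\delta$. Hence $\varepsilon_n\le4^{-n}+8\delta/3$. Take $\delta=\varepsilon/6$ and $n=\lceil\log_4(2/\varepsilon)\rceil$. ∎

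Reading the input already takes $d$ operations, so the dependence on $d$ is optimal.

### 3.5 Comparison with gradient descent

**Proposition 7 (Conditioning of the convex program).** *For every $d\ge2$ and $\lambda\in\Delta$, the Hessian of (5) at its minimizer has condition number at least $r^4/(3+2\log r)$. Hence, for every constant step size, the linearization of gradient descent at the minimizer has spectral radius at least $1-(6+4\log r)/r^4$.*

*Proof.* Parametrize the variable of (5) by $x=1/\lambda$, with $\lambda\in(0,\infty)^d$. Computing the numerator of (1) in polar coordinates shows that
$$\frac{\partial\Xi}{\partial x_i}=\int_{\mathbb S^{d-1}}\zeta_i^2\Big(\sum_jx_j\zeta_j^2\Big)^{-\frac{d+1}2}d\eta(\zeta)=c_d\Big(\prod_j\lambda_j\Big)^{1/2}\lambda_ih_i(\lambda),$$
where $c_d>0$ depends only on $d$. Since $\partial/\partial x_i=-\lambda_i\,\partial/\partial s_i$, the diagonal entries of the Hessian of (5) are
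$$-\frac{\partial^2\Xi}{\partial x_i^2}=c_d\Big(\prod_j\lambda_j\Big)^{1/2}\lambda_i^2h_i\,\Big(\frac32-K_{ii}\Big),\qquad0<K_{ii}<\frac12.$$
Order the coordinates of $\lambda$ decreasingly. By Lemma 1(a) and (b), the ratio of the first diagonal entry to the last is at least
$$\frac23\,r^4\,\frac{h_1}{h_d}\ge\frac{r^4}{3+\frac6\pi\log r}\ge\frac{r^4}{3+2\log r}.$$
The condition number $Q'$ of a positive definite matrix is at least the ratio of any two of its diagonal entries. Finally, the identity minus any multiple of that matrix has spectral radius at least $(Q'-1)/(Q'+1)\ge1-2/Q'$. ∎

## 4 Discussion

**A stopping rule.** Let $\lambda$ be any candidate solution, and let $\rho=d_H(\mathcal Z(\lambda),z)$ be its residual. By Theorem 2, its distance to the true solution lies in $[\rho,\frac43\rho]$. No prior bound on the anisotropy is needed to start or to stop the algorithm.

**Propagation of the sampling error.** Let $\widehat\kappa$ be the contour estimator, obtained by applying $\mathcal Z^{-1}$ to the eigenvalues of $\widehat\Sigma$ and taking square roots. Order $\kappa$ and $\widehat\kappa$ decreasingly.

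**Corollary 8.** *Let $0<\delta<1$. On the event $(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma$,*
$$\max_i\Big|\log\frac{\widehat\kappa_i}{\kappa_i}\Big|\le\frac23\log\frac{1+\delta}{1-\delta}.$$

*Proof.* By the Courant–Fischer formula, each ordered eigenvalue of $\widehat\Sigma$ is within a factor in $[1-\delta,1+\delta]$ of the corresponding eigenvalue of $\Sigma$. The two spectra are thus at Hilbert distance at most $\log\frac{1+\delta}{1-\delta}$. Apply (9) and (2). ∎

**Scope.** The results above concern the inversion step. They show that it amplifies errors in Hilbert's metric by at most $4/3$, and that its cost does not depend on the field. The sampling error $\delta$ in Corollary 8 still depends on the observation window and on the law of the field, and we do not estimate it here. The constants $3/4$, $1$ and $1/4$ are optimal. We make no such claim for the constants in Theorem 5(ii) and (iii), or for the power of the logarithm in Theorem 6.

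## References

[1] J.-M. Azaïs, F. Dalmao and Y. De Castro. Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085, 2025.

[2] C. Berzin. Estimation of local anisotropy based on level sets. *Electron. J. Probab.* 26, 2021.

[3] H. Biermé and A. Desolneux. The anisotropy of 2D or 3D Gaussian random fields through their Lipschitz–Killing curvature densities. *Ann. Appl. Probab.*, 2025.

[4] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85:219–227, 1957.

[5] E. M. Cabaña. Affine processes: a test of isotropy based on level sets. *SIAM J. Appl. Math.* 47:886–891, 1987.

[6] B. C. Carlson. *Special Functions of Applied Mathematics.* Academic Press, 1977.

[7] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *Proc. 47th ACM STOC*, 183–192, 2015.

[8] E. Dare. Associated ellipsoids from translation-invariant Minkowski tensors of rank two. arXiv:2612.16501, 2026.

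[9] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I. *Theory Probab. Appl.* 1:65–80, 1956.

[10] A. Dürre, R. Fried and D. Vogel. The spatial sign covariance matrix and its application for robust correlation estimation. arXiv:1606.02274, 2016.

[11] A. Dürre, D. E. Tyler and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statist. Probab. Lett.* 111:80–85, 2016.

[12] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13:1251–1279, 1963.

[13] M. A. Klatt, M. Hörmann and K. Mecke. Characterization of anisotropic Gaussian random fields by Minkowski tensors. *J. Stat. Mech.*, 2022. arXiv:2111.13349.

[14] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56:385–458, 2014.

[15] M. Wschebor. *Surfaces aléatoires.* Lecture Notes in Mathematics 1147, Springer, 1985.

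## Appendix A. Proof of Lemma 1

Define
$$h_0=\int_0^\infty t^{-1/2}\prod_{j=1}^d(1+\lambda_jt)^{-1/2}\,dt,$$
which is finite because $d\ge2$. Let $m_0$ be the probability measure with density proportional to the integrand. All the assertions are invariant under scaling, so we take $\lambda_1=1$. Put
$$H=\frac{h_0}{h_1},\qquad\psi(t)=\prod_{j\ge2}(1+\lambda_jt)^{-1/2},\qquad\tau=\sum_{j\ge2}\lambda_j,\qquad a=\log\frac1{1-z_1}.$$

**Proof of (a).** As a function of $\lambda$, $h_0$ is homogeneous of degree $-1/2$. This gives $\sum_jm_0(b_j)=1$. For $j\ge2$ we have $b_j\le b_1$, and hence $m_0(b_j)\le1/2$. Now use $h_j=h_0(1-m_0(b_j))$.

**Proof of (b).** Put $\theta=\min(\tau,1)$. The function $\psi(t)\sqrt{1+\theta t}$ is nonincreasing, because
$$\sum_{j\ge2}\frac{\lambda_j}{1+\lambda_jt}\ge\frac\tau{1+\tau t}\ge\frac\theta{1+\theta t}.$$
Since $H=m_1(1+t)$, inequality (3) gives
$$H\le\frac{I(\theta)}{\int_0^\infty t^{-1/2}(1+t)^{-3/2}(1+\theta t)^{-1/2}\,dt},\qquad I(\theta)=\int_0^\infty\frac{dt}{\sqrt{t(1+t)(1+\theta t)}}.$$
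The denominator is at least $\int_0^\infty t^{-1/2}(1+t)^{-2}\,dt=\pi/2$. For the numerator, $I(1)=\pi$ and
$$-\theta I'(\theta)=\frac\theta2\int_0^\infty\sqrt{\frac t{1+t}}\,\frac{dt}{(1+\theta t)^{3/2}}\le1.$$
So $I(\theta)\le\pi+\log(1/\theta)$, and
$$H\le2+\frac2\pi\log\frac1\theta.\tag{19}$$
Since $\theta\ge\min_j\lambda_j=r^{-2}$, this proves (b).

**Upper bound in (c).** By (a),
$$\frac{1-z_1}{z_1}=\sum_{j\ge2}\frac{\lambda_jh_j}{h_1}\le\tau H.$$
Hence $1/\tau\le He^a$. Also $He^a\ge1$, so $1/\theta\le He^a$. Insert this in (19) and use $\log H\le H/e$ and $2/(\pi e)<1/4$:
$$H\le2+\frac{2a}\pi+\frac H4.$$
It follows that $H\le\frac83(1+a/\pi)\le\frac83\ell$.

**Lower bound in (c).** The function $\psi$ decreases from $1$ to $0$. So there is a positive random variable $U$ with $\mathbb P(\sinh^2U>t)=\psi(t)$. The substitution $t=\sinh^2x$ gives
$$h_0=2\int_0^\infty\mathbb P(U>x)\,dx=2\,\mathbb E\,U,\qquad h_1=2\int_0^\infty\frac{\mathbb P(U>x)}{\cosh^2x}\,dx=2\,\mathbb E\tanh U.$$
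Since $-\psi'$ is the density of $\sinh^2U$,
$$\sum_{j\ge2}\lambda_jh_j=\int_0^\infty\frac{-2\psi'(t)}{\sqrt{t(1+t)}}\,dt=2\,\mathbb E\,\frac1{\sinh U\cosh U}.$$
Adding $h_1$ gives $\sum_j\lambda_jh_j=2\,\mathbb E\coth U$.

Put $y=\mathbb E\tanh U$. Jensen's inequality gives $\mathbb E\coth U\ge1/y$ and $\mathbb E\,U\ge\operatorname{artanh}y$. Hence $z_1=y/\mathbb E\coth U\le y^2$, and
$$H\ge\frac{\operatorname{artanh}y}y=\sum_{n\ge0}\frac{y^{2n}}{2n+1}\ge1+\sum_{n\ge1}\frac{z_1^n}{3n}=\ell.\qquad∎$$

## Appendix B. Evaluating the integrals

We use the following error bound for the trapezoidal rule [14, Theorem 5.1]. Let $f$ be analytic in the strip $|\operatorname{Im}x|<\alpha$ and tend to $0$ uniformly at infinity there. Suppose that $\int_{\mathbb R}|f(x+\mathrm iy)|\,dx\le B$ for all $|y|<\alpha$. Then, for every $M>0$,
$$\Big|\frac1M\sum_{n\in\mathbb Z}f(n/M)-\int_{\mathbb R}f(x)\,dx\Big|\le\frac{2B}{e^{2\pi\alpha M}-1}.\tag{20}$$

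Let $\lambda\in\Delta$ with $\lambda_1=\max_j\lambda_j$. Put $\rho=1-\lambda_1$ and $D=\log(1/\rho)$, and let $M\ge2$. All the constants implied below are absolute. By (6), $h_i=\int_{\mathbb R}f_i$, where
$$f_i(x)=\frac{e^{x/2}}{1+\lambda_ie^x}\prod_j(1+\lambda_je^x)^{-1/2}.$$
The inequality $1+y\le e^y$ gives $h_i\ge\int_0^\infty t^{-1/2}e^{-3t/2}\,dt>1$. An absolute error therefore bounds the relative error.

**Discretization.** For $|y|<\pi/3$, we have $\operatorname{Re}(1+\lambda_je^{x+\mathrm iy})\ge1+\lambda_je^x/2$. So $f_i$ is analytic in this strip, and
$$|f_i(x+\mathrm iy)|\le\sqrt2\,f_i(x-\log2).$$
Apply (20) with $\alpha=\pi/3$ and $B=\sqrt2\,h_i$. The infinite trapezoidal sum with mesh $1/M$ approximates $h_i$ with relative error $O(e^{-M})$.

**Tails.** We have $\sum_{j<k}\lambda_j\lambda_k=\frac12(1-\sum_j\lambda_j^2)\ge\rho/2$. Thus $\prod_j(1+\lambda_je^x)\ge\rho e^{2x}/2$, and
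$$f_i(x)\le\min\big\{e^{x/2},\ \sqrt2\,e^{-(x-D)/2}\big\}.$$
Discarding the nodes outside $[-2M,D+2M]$ changes the sum by $O(e^{-M})$.

**The middle range.** Consider the nodes with $M<x<D-M$, if there are any. For these,
$$\rho\le e^{-2M},\qquad e^{-x}\le e^{-M},\qquad\sum_{j\ge2}\lambda_je^x\le e^{-M}.$$
For $i\ge2$, it follows that
$$f_i(x)=(\lambda_1+e^{-x})^{-1/2}(1+\lambda_ie^x)^{-1}\prod_{j\ge2}(1+\lambda_je^x)^{-1/2}=1+O(e^{-M}).$$
Replacing each of these values by $1$ changes the sum by a relative amount $O(e^{-M})$. Their contribution is then obtained by counting the nodes, in $O(1)$ operations.

For $i=1$, we have $f_1(x)\le\lambda_1^{-3/2}e^{-x}$. These nodes contribute $O(e^{-M})$ in total and can be discarded.

**Count.** The remaining nodes lie in $[-2M,M]\cup[D-M,D+2M]$, so there are at most $6M^2+2$ of them. At each node, the product over $j$ is computed once, and all the values $f_1,\dots,f_d$ cost $O(d)$ operations. We obtain every $h_i$ with relative error $O(e^{-M})$ in $O(dM^2)$ operations. Taking $M=\log(1/\delta)+C_0$, with a large absolute constant $C_0$, gives the claim used in Theorem 6. ∎
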